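# Dynamic risked equilibrium without price taking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many risk-averse firms that compete in quantities on a finite scenario tree and can store inputs or output. Technologies are convex, inverse demand is Lipschitz, and risk measures are nested and coherent. Each firm anticipates its effect on present and future commodity prices, on its rivals' later actions, and on the value of the contracts it sells. It takes as given the risk-adjusted probabilities set by a price-taking sector, which is the least risk-averse agent.

We prove both welfare theorems for this game, in pure strategies, under two conditions. The available contracts must replicate each firm's price-taking profit. At every node and storage level, each firm's size, measured by price impact, must also be below the risk premium it attaches to a unit of unhedged price exposure. The equilibrium outcomes are then exactly the risk-averse social optima. The constant in the threshold is sharp to within a factor of two. For a class of hydro systems with fuel price risk, it suffices to bound the Herfindahl index by a number independent of the horizon.

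Giving the firms Arrow-Debreu securities can destroy both theorems. In one market with five or more firms, forwards alone make every equilibrium efficient, whereas the completed market sustains monopoly prices until a final stretch of length logarithmic in the number of firms. For a one-period linear-quadratic market in which every claim on the price is traded, we characterize when the social optimum is an equilibrium.

*Key words:* coherent risk measure, market power, storage, welfare theorem

## 1. Introduction

A generator with a reservoir decides in each period how much water to use and how much to keep. That decision moves today's price, the prices expected later, and the way rivals use their own water. The generator also faces considerable risk, which it sheds by selling contracts. Such markets are often assessed against the solution of a multistage stochastic program. The welfare theorems that justify the comparison assume that no generator notices its effect on prices.

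For price takers with coherent risk measures (Artzner et al. 1999), the theory is well developed. Heath and Ku (2004) and Ralph and Smeers (2015) treat two-stage models, and Philpott et al. (2016) treat multistage hydro-thermal systems. Ferris and Philpott (2022) prove both welfare theorems for general storage systems with a complete set of Arrow-Debreu securities. Khajepour et al. (2025) show that the welfare of price takers with given losses rises as the risk market is refined towards completeness. Ferris and Philpott name imperfect competition as their motivation. They raise the argument that a regulator should complete the risk market first and address market power afterwards.

We ask whether the welfare theorems can hold when the firms are strategic. Under quantity competition the usual answer is asymptotic: the loss tends to zero as the number of firms grows. Jiang et al. (2026) give a recent result of this kind for identical batteries. When firms react to each other's past actions over a long horizon, even this can fail (Green 1980, Benoît and Krishna 1985). Exact results with finitely many agents are known for static games in which traders undercut each other's prices (Dubey 1982), a force that is absent here.

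Contracts are known to help. A hedged generator has less reason to withhold (Wolak 2000), and contracts can be designed to remove a plant's risk without distorting its dispatch (Biggar and Hesamzadeh 2022; see also arXiv:2511.21327). The difficulty is that a firm which chooses its own hedge will usually preserve some market power. Allaz (1992) combines the strategic and insurance motives for forward sales, and Allaz and Vila (1993) reach the competitive outcome in the limit of infinitely many trading rounds. The strategic motive disappears when rivals cannot observe positions (Hughes and Kao 1997), and under repeated interaction forward trading can assist collusion (Liski and Montero 2006).

Our argument uses the insurance motive. A firm that leaves a small price exposure unhedged gives itself an incentive to withhold. The buyers of its contracts foresee this and pay more. The resulting gain is of first order in the exposure, with a coefficient bounded by the firm's size. A coherent risk measure typically has a kink at riskless positions, so the cost of the exposure is also of first order, and its coefficient need not shrink with the firm. A small enough firm therefore hedges completely. The kink is the first-order risk aversion of Segal and Spivak (1990), and the trade-off resembles that of the large shareholder in Admati et al. (1994).

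With storage, withholding moves the entire future price curve. We control this movement by the firm's lost opportunity cost, without assuming differentiable costs or slack storage bounds. Since the conclusion at each node is exact, backward induction leaves no slack from which threats can be built.

The same reasoning explains why Arrow-Debreu securities can be harmful: they let a firm shed its risk while keeping its incentive to withhold. The closest earlier work is that of Abada and Ehrenmann (2026). They study two-stage investment models and find that incompleteness can be preferable in the presence of market power, so that warning is theirs. To our knowledge, exact welfare theorems for a finite closed-loop storage oligopoly with voluntary hedging are new.

We obtain four groups of results.

1. We prove first and second welfare theorems in pure strategies when full hedges are available and every firm is below an explicit size threshold (Theorems 1 and 2). Firms take the price of risk as given, and their positions are hidden from rivals.
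2. We treat published positions under a stronger threshold (Theorem 3), and derive sufficient conditions in terms of concentration (Corollaries 1 and 2).
3. We show that Arrow-Debreu securities restore Cournot behavior, and that they can permit monopoly pricing in a market where every equilibrium was efficient (Theorems 4 and 5).
4. In a one-period linear-quadratic model with a price density, we give a necessary and sufficient condition for the second welfare theorem when all claims on the price are traded (Theorem 6).

Section 2 describes the physical system, and Section 3 defines the social plan and the game. Section 4 states the welfare theorems, Section 5 studies completed markets, and Section 6 discusses scope. Proofs are in Appendices A–C.

## 2. Models

Uncertainty is described by a finite scenario tree with root $0$ and leaves $\mathcal L$, all at the same depth. Node $n$ has parent $n_-$ and children $n_+$. The subtree rooted at $n$, including $n$, is $\mathcal S(n)$. Production takes place at every node except the root.

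There is a finite set $\mathcal A$ of firms, and there are $d$ commodities. Firm $a$ enters node $m$ with a stock vector $x_a(m_-)\in\mathcal X_a$, where $x_a(0)$ is given. Its action $u_a(m)=(q_a(m),x_a(m))$ consists of net sales and closing stocks. The action must satisfy
$$(x_a(m_-),u_a(m))\in\mathcal Y_{am}\subseteq\mathcal X_a\times\mathbb R^d\times\mathcal X_a$$
and costs $C_{am}(x_a(m_-),u_a(m))$. Terminal values are included in the costs at leaves. A *plan* is a feasible choice of actions on the tree or on a subtree.

Consumers, fringe suppliers and financial intermediaries form a price-taking sector, called agent $0$. It obtains benefit $B_m(Q)$ from total sales $Q=\sum_a q_a$. The spot price and social surplus are
$$\pi(m)=\nabla B_m(Q(m)),\qquad w(m)=B_m(Q(m))-\sum_{a\in\mathcal A}C_{am}(x_a(m_-),u_a(m)).$$

**Assumption 1.** *Each $\mathcal Y_{am}$ is compact and convex, and admits an action from every stock in $\mathcal X_a$. Each $C_{am}$ is convex and continuous. Each $B_m$ is concave and differentiable on $\mathbb R^d$, and its gradient has Lipschitz constant $b_m>0$.*

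**Example 1.** A thermal firm has no stock. It owns capacities $k_{aj}$ with marginal costs $c_1<\dots<c_J$, so its cost is piecewise linear.

**Example 2.** A hydro firm owns a river chain, possibly with pumps and batteries. Its stocks are storage levels, and $\mathcal Y_{am}$ contains the water balances, inflows and capacity limits. Installed capacity can be another stock, so convex investment is covered.

Firms interact only through markets. Water passing between different owners must therefore be one of the $d$ commodities, with its own Lipschitz inverse demand.

## 3. Dynamic risk measures

At each $n\notin\mathcal L$, agent $a\in\mathcal A\cup\{0\}$ has a nonempty compact convex *risk set* $\mathcal D_a(n)$ of probability vectors on $n_+$. It values a random benefit $Z$ at $\min_{\nu\in\mathcal D_a(n)}\mathbb E_\nu[Z]$. These valuations are nested over time (Ruszczyński 2010).

**Assumption 2.** *Every element of $\mathcal D_0(n)$ is strictly positive, and $\mathcal D_0(n)\subseteq\mathcal D_a(n)$ for all $a\in\mathcal A$.*

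### 3.1. The social plan

The social risk set of Ferris and Philpott (2022) is the intersection of the agents' risk sets, which here is $\mathcal D_0(n)$. Their planning problem, SO, maximizes $\theta(0)$ over plans, where $\theta=0$ on leaves and
$$\theta(n)=\min_{\nu\in\mathcal D_0(n)}\sum_{m\in n_+}\nu(m)\big(w(m)+\theta(m)\big).\tag{1}$$

A *price of risk* $\mu$ selects a vector $(\mu(m))_{m\in n_+}\in\mathcal D_0(n)$ at every $n\notin\mathcal L$. Let $\mu(l|m)$ be the resulting probability of reaching $l$ from $m$. At node $n$, the *risk premium* of firm $a$ is
$$R_a(Z)=\mathbb E_\mu[Z]-\min_{\nu\in\mathcal D_a(n)}\mathbb E_\nu[Z]\ge0 .$$

### 3.2. Price curves and lost opportunity costs

Fix $\mu$, a node $n\notin\mathcal L$ and closing stocks $x=x(n)$. We suppress $(\mu,n,x)$ from the notation. For $m\in n_+$, a *price curve* is a vector $z=(z(l))_{l\in\mathcal S(m)}$ of commodity prices, with norm
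$$\|z\|^2=\sum_{l\in\mathcal S(m)}\mu(l|m)\,|z(l)|^2/b_l .$$
For a plan $y_a$ on $\mathcal S(m)$ starting from $x_a$, put
$$\Pi_a(y_a;z)=\sum_{l\in\mathcal S(m)}\mu(l|m)\big(z(l)^\top q_a(l)-C_{al}\big),\qquad \Phi_a(m,z)=\max_{y_a}\Pi_a(y_a;z).$$
Thus $\Phi_a$ is what the firm's assets would be worth to a price taker. The *expected surplus* of a joint plan is $\sum_{l\in\mathcal S(m)}\mu(l|m)w(l)$.

**Lemma 1.** *Restrict each firm to a nonempty compact convex set of plans on $\mathcal S(m)$. A joint plan $y$, generating the price curve $z$, maximizes expected surplus if and only if each $y_a$ maximizes $\Pi_a(\cdot;z)$ over the set of firm $a$. All maximizers generate the same curve.*

A *completion* of a joint action $u$ at $m$ is a plan that maximizes expected surplus among those beginning with $u$. By Lemma 1, all completions $y$ give the same curve $z(m,u)$ and the same profits. We can therefore define the *lost opportunity cost*
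$$G_a(m,u)=\Phi_a(m,z(m,u))-\Pi_a(y_a;z(m,u))\ge0 .$$
The curves $z(m,u)$ form the *attainable set* $\mathcal Z(m)$. We call $u$ *efficient* if its completions maximize expected surplus without restriction. Efficient actions share one curve, the competitive curve $z^*(m)$.

**Lemma 2.** *Let $u$ be a feasible joint action at $m$.*

*(i) We have $\|z(m,u)-z^*(m)\|^2\le\sum_aG_a(m,u)$, and $u$ is efficient if and only if this sum is zero.*

*(ii) For each firm $a$ there is $\hat u=(\hat u_a,u_{-a})$ with $G_a(m,\hat u)=0$. Every such $\hat u$ satisfies*
$$\|z(m,u)-z(m,\hat u)\|^2\le G_a(m,u).$$

Part (ii) places no condition on the rivals' current actions, and it accounts for their later competitive responses.

### 3.3. Equilibrium

At each $n\notin\mathcal L$, after any production there, firm $a$ sells a *portfolio* $h$ from a set $\mathcal H_a$, which may depend on $(\mu,n,x)$. A child $m$ is then drawn, and the firms choose actions simultaneously. Firm $a$ pays $h(m,z)$, where $z$ consists of the spot price and the prices then anticipated for later nodes. For example, selling $f$ units forward gives $h=f^\top z(m)$. A portfolio of Arrow-Debreu securities is a function of $m$ alone.

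The buyers see the firm's whole portfolio and pay its expected settlement under $\mu$, allowing for the dispatch it will induce. Rivals do not see the portfolio.

A *history* $H$ records a node and all actions up to and including that node. A pure *strategy profile* assigns to each history at $n\notin\mathcal L$ portfolios $h_a$ and actions $u_a(m)$, $m\in n_+$. We define the values $v_a(H)$ recursively, starting from zero at leaves.

Let $H'$ extend $H$ by node $m$ and joint action $u$. Let $\zeta(H')$ consist of the resulting spot price $\pi$ and the later prices that the profile generates from $H'$. Set
$$
\begin{aligned}
P_a(m,u)&=\pi^\top q_a-C_{am}(x_a(n),u_a)+v_a(H'),\\
U_a(m,u;h)&=P_a(m,u)-h(m,\zeta(H')).
\end{aligned}
$$
A portfolio $h$ and actions $u(m)$, $m\in n_+$, are worth
$$J_a=\mathbb E_\mu[h]+\min_{\nu\in\mathcal D_a(n)}\mathbb E_\nu[U_a]=\mathbb E_\mu[P_a]-R_a(U_a)\tag{2}$$
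to the firm. The value $v_a(H)$ is $J_a$ at the prescribed choices. A pair $(h,u_a(\cdot))$ is *credible* against $u_{-a}(\cdot)$ if, at every child $m$, the action $u_a(m)$ maximizes $U_a$ given $h$ and $u_{-a}(m)$.

Along the path of play, the price takers have $v_0=0$ on leaves and
$$
\begin{aligned}
U_0(m)&=B_m(Q)-\pi^\top Q+\sum_{a\in\mathcal A}h_a+v_0(m),\\
v_0(n)&=\min_{\nu\in\mathcal D_0(n)}\mathbb E_\nu[U_0]-\sum_{a\in\mathcal A}\mathbb E_\mu[h_a].
\end{aligned}
$$

**Definition 1.** A *strategic risked equilibrium* is a price of risk $\mu$ and a pure strategy profile such that:

(a) after every history, each firm's prescribed pair is credible and maximizes $J_a$ among its credible pairs;

(b) at every non-leaf node on the path of play, $\mu$ minimizes $\mathbb E_\nu[U_0]$ over $\mathcal D_0(n)$.

Condition (a) is subgame perfection in dynamic programming form. Strategies may depend on the whole history, so rewards and punishments are allowed. Condition (b) says that the price takers, who can trade any claim at state prices $\mu$, are content to hold what the firms sell. Firms take $\mu$ as given. This is no restriction when the price takers are risk neutral, since $\mu$ is then fixed.

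## 4. Risk trading

The *open position* left by a portfolio $h$ is $g=\Phi_a-h$. Its *exposure* $L(g)$ is the least nonnegative constant such that
$$|g(m,z)-g(m,z')|\le L(g)\|z-z'\|,\qquad m\in n_+,\quad z,z'\in\mathcal Z(m).$$
We call $h$ a *full hedge* if $g$ takes a single value over all $m\in n_+$ and $z\in\mathcal Z(m)$.

**Assumption 3.** *For every $(\mu,n,x)$, the set $\mathcal H_a$ contains the zero portfolio and a full hedge, and all its open positions have finite exposure.*

Hedging is thus possible but voluntary. In Example 1 with one production stage, a full hedge is the portfolio of call options $\sum_jk_{aj}(\pi-c_j)_+$. In Example 2 it is a financial replica of the plant, marked to market at the next node. Its settlement depends on the firm's new action only through prices.

The *size* of firm $a$ is its exposure without contracts, $K_a=L(\Phi_a)$. If $|q_a|\le k_a$ at all nodes, the Cauchy–Schwarz inequality gives
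$$K_a\le k_a\max_{m\in n_+}\Big(\sum_{l\in\mathcal S(m)}\mu(l|m)b_l\Big)^{1/2}.\tag{3}$$
Write $K=(\sum_aK_a^2)^{1/2}$. Let $\bar L_a$ be the supremum of the exposures permitted by $\mathcal H_a$, and put $r=(\sum_a\bar L_a^2)^{1/2}\in[0,\infty]$.

**Definition 2.** The *cost of exposure* of firm $a$ is
$$\kappa_a=\inf\frac{R_a\big((g(m,z_m))_{m\in n_+}\big)}{L(g)} .$$
The infimum is over permitted open positions with $L(g)>0$ and curves $z_m\in\mathcal Z(m)$ with $\|z_m-z^*(m)\|\le r$. We write $\kappa_a^*$ for the same infimum with $z_m=z^*(m)$. An empty infimum is $+\infty$.

A positive $\kappa_a$ means that the firm cannot keep a stake in the price without bearing risk. In particular, some uncertainty must be resolved between contracting and dispatch.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and $K_a<\kappa_a$ for every firm and every $(\mu,n,x)$. Then every strategic risked equilibrium has the following properties.*

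*(i) Its outcome solves SO, and the values of all agents at the root sum to the optimal value of SO.*

*(ii) After every history, the remaining play maximizes expected surplus under $\mu$. Each firm's remaining plan maximizes its expected profit under $\mu$ with the resulting prices taken as given.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, and $K_a\le\kappa_a$ for every firm and every $(\mu,n,x)$. Then every solution of SO is the outcome of a strategic risked equilibrium. In particular, an equilibrium exists.*

To interpret the threshold, consider one production stage, nonnegative prices, demand slope $b$, and a costless plant of capacity $k_a$ that trades forwards. Then $K_a<\kappa_a$ says that $bk_a$ is below the least risk premium the firm attaches to one unhedged unit. The quantity $bk_a$ bounds the price rise from withdrawing the whole plant.

The first welfare theorem survives the publication of positions. In that version of the game, histories include portfolios, and dispatch must be a pure Nash equilibrium after every profile of portfolios. A firm that changes its portfolio evaluates (2) at the dispatch that follows, including its rivals' reactions. Condition (b) is unchanged.

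**Theorem 3.** *Suppose positions are published, Assumptions 1–3 hold, and $2K<\min_a\kappa_a$ for every $(\mu,n,x)$. Then the conclusions of Theorem 1 hold. The conclusion of Theorem 2 also holds if each dispatch game with payoffs $g_a(m,z(m,u))-G_a(m,u)$, for permitted open positions $g_a$, has a pure Nash equilibrium.*

With position limits, the risk premiums need to be checked only at competitive prices.

**Corollary 1.** *Suppose Assumptions 1–3 hold and, for every firm and every $(\mu,n,x)$, we have $\bar L_a\le K_a$ and $3K<\kappa_a^*$. Then the outcomes of strategic risked equilibria are exactly the solutions of SO. Replacing $3$ by $4$ gives the threshold of Theorem 3.*

We now give conditions on the data of a storage system. Let there be one commodity and risk-neutral price takers, and assume the following.

- Firms have zero costs and arbitrary technologies satisfying Assumption 1, with $|q_a|\le k_a$. From any stock, firm $a$ has a plan that sells at least $\eta k_a>0$ at every node.
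- Benefits are $B_l=F(l)\bar B_l$, where $F>0$ is a fuel price. Each $\bar B_l$ is concave. Its derivative is $b$-Lipschitz and is at least $p_0>0$ when $|Q|\le\sum_ak_a$.
- The tree is the product of an arbitrary tree, which determines technologies and $\bar B$, and an independent fuel price tree. At each stage $F$ is multiplied, with fixed probabilities, by one of two factors whose ratio is $1+\delta>1$.
- Each firm's risk set allows the probability of the higher factor to be moved by $\lambda>0$ in either direction, keeping the product form and the other marginal.
- Firm $a$ may sell any multiple of $\Phi_a$ between $0$ and $2$, and nothing else.

**Corollary 2.** *In this system, the outcomes of strategic risked equilibria are exactly the solutions of SO if*
$$3b\,(1+\delta)\Big(\sum_ak_a^2\Big)^{1/2}<\lambda\,\delta\,\eta\,p_0 .\tag{4}$$

The square root in (4) is total capacity times the square root of the Herfindahl index. The condition is independent of the horizon, the number of reservoirs and the number of inflow scenarios.

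**Example 3.** The threshold cannot be relaxed by a factor greater than two. Take one production stage, risk-neutral price takers, and one costless firm of capacity $1$ that trades forwards. Inverse demand is $(1+\delta-Q)_+$ with probability $\lambda<1/2$ and $(1-Q)_+$ otherwise, where $\delta>1$. The firm's risk set gives high demand any probability in $[0,2\lambda]$. Then $K_1=1$ and $\kappa_1=\lambda(\delta-1)$.

Efficient dispatch is $q=1$ in both outcomes, and by (2) it is worth at most $\lambda\delta$ to the firm. If the firm sells $1-t$ forward, with $t>0$ small, it produces $1-t/2$ at low demand and $1$ at high demand. This gives
$$J_1=\lambda\delta+(1-\lambda)\frac t2\Big(1-\frac t2\Big)-\lambda\Big(t\delta-\frac{t^2}4\Big).$$
The social optimum is therefore not an equilibrium outcome if $\lambda\delta<(1-\lambda)/2$. Taking $\lambda$ small produces such examples with $K_1/\kappa_1$ arbitrarily close to $2$.

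## 5. Completing the market

### 5.1. Claims on the state

The *Cournot game under $\mu$* is the closed-loop game without contracts in which every firm maximizes expected profit under $\mu$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and every $\mathcal H_a$ contains all portfolios of Arrow-Debreu securities.*

*(i) Every pure subgame-perfect equilibrium of the Cournot game under $\mu$ satisfies Definition 1(a) with suitable portfolios. If the price takers are risk neutral, it is a strategic risked equilibrium.*

*(ii) In every strategic risked equilibrium, the actions at each leaf form a static Cournot equilibrium.*

The second welfare theorem now fails in ordinary cases, however small the firms are. Suppose $d=1$ and that, at some leaf of a social optimum, $B''<0$ and a firm with differentiable cost can vary its sales $q_a\neq0$ in both directions. Optimality requires $\pi=\partial C_a/\partial q_a$, whereas part (ii) requires $\pi+B''q_a=\partial C_a/\partial q_a$.

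The first welfare theorem can fail by an amount that does not vanish with concentration. Consider $A$ costless firms, each with capacity $1/A$ and no storage. At each stage, independently and with equal probabilities, inverse demand is $(\frac12-Q)_+$ or $(\frac52-Q)_+$. The price takers are risk neutral. Each firm's risk set gives low demand any probability in $[\frac14,\frac34]$.

**Theorem 5.** *In this market, let $A\ge5$ and let the horizon be any finite number of stages.*

*(i) If firms trade only forwards for the next stage, in unlimited volumes, then equilibria exist and all of them solve SO.*

*(ii) If Arrow-Debreu securities are added, there is an equilibrium with the monopoly price at every stage that is followed by at least $1+7\ln(3A+3)$ others. At those stages a quarter of the surplus is lost whenever demand is low.*

### 5.2. Claims on the price

Definition 2 is best suited to markets with few contracts. The next result shows that the second welfare theorem can also hold when every claim on the price is available. It uses one production stage, a continuum of outcomes and unbounded quantities.

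Inverse demand is $\pi=\varepsilon-Q$. Firm $a$ chooses $q\in\mathbb R$ at cost $q^2/(2s_a)$, where $s_a>0$. The competitive price is $\xi=\varepsilon/(1+\sum_as_a)$, and the social optimum is $q_a=s_a\xi$.

The price takers are risk neutral. The price $\xi$ has a finite second moment and a positive $C^1$ density $f$ on $(0,\infty)$, with
$$M=\sup_\xi|(\xi f)'|/f<\infty.$$
Each $\mathcal D_a$ is a convex, $L^1$-closed set of densities that contains $f$ and is bounded by a multiple of $f$. A firm may sell any function $h:\mathbb R\to\mathbb R$ of the spot price. Credible pairs are required to have a square-integrable price and an integrable settlement.

**Theorem 6.** *In this model, the social optimum is an equilibrium outcome if and only if*
$$f_a:=f+\Big(\frac{s_a}{1+s_a}\Big)^2(\xi f)'\in\mathcal D_a\qquad\text{for every }a\in\mathcal A.\tag{5}$$

For a price taker it is enough that the pricing density $f$ lie in the risk set. For a strategic firm, the risk set must also contain that density displaced by the firm's market power. If $\mathcal D_a$ consists of the densities between $(1-\lambda)f$ and $(1+\lambda)f$, with $0<\lambda\le1$, then (5) reads $s_a/(1+s_a)\le\sqrt{\lambda/M}$.

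The competitive price reveals the state in this model, so claims on the price span all risks in equilibrium. They differ from claims on the state only after a deviation.

## 6. Discussion

Firstly, the risk-averse social plan can describe an oligopoly exactly. Under the hypotheses of Theorem 1, price-taking behavior is a conclusion, and it holds after every history, so no pure-strategy scheme of rewards and punishments can sustain collusion.

Secondly, it matters how a risk market is completed. Contracts that tie insurance to prices can remove both the risk and the incentive to withhold. Contracts that separate the two can restore that incentive. In Theorem 5, completing the market makes the abuse of market power possible.

Thirdly, the results have limits. We do not treat mixed strategies, supply-function offers, approximate hedges or market power over the price of risk. Theorem 6 says nothing about other equilibria of its model. Corollary 2 is a conservative sufficient condition, and whether actual markets meet the threshold of Theorem 1 is an empirical question.

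## Appendix A: Price curves

The theorem of Baillon and Haddad (1977) states that a concave function $B$ on $\mathbb R^d$ with $b$-Lipschitz gradient satisfies
$$|\nabla B(Q)-\nabla B(Q')|^2\le b\,(\nabla B(Q)-\nabla B(Q'))^\top(Q'-Q).$$
Let $y,y'$ be joint plans on $\mathcal S(m)$, generating curves $z,z'$. Apply this inequality at each node $l$, multiply by $\mu(l|m)/b_l$, and sum. Since costs cancel on the right-hand side below, we obtain
$$\|z-z'\|^2\le\sum_a\big[\Pi_a(y_a';z)-\Pi_a(y_a;z)\big]+\sum_a\big[\Pi_a(y_a;z')-\Pi_a(y_a';z')\big].\tag{6}$$

*Proof of Lemma 1.* Expected surplus is a differentiable concave benefit minus a convex cost. A plan $y$ maximizes it on a convex set if and only if $y$ is still a maximizer after the benefit is linearized at $y$. Up to a constant, the linearized objective is $\sum_a\Pi_a(\cdot;z)$, which separates by firm. If $y$ and $y'$ are both maximizers, every bracket in (6) is nonpositive, so $z=z'$. $\square$

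*Proof of Lemma 2.* Let $y$ be a completion of $u$.

(i) Let $y'$ be an unrestricted maximizer. In (6), the first bracket of firm $a$ is at most $G_a(m,u)$, and the second is nonpositive by Lemma 1. The characterization of efficiency is Lemma 1 with no restrictions.

(ii) Maximize expected surplus with firm $a$ unrestricted and each rival required to begin with its action in $u$. A maximizer exists by Assumption 1, and it is a completion of its own first action $\hat u$. Lemma 1 gives $G_a(m,\hat u)=0$.

Now take any $\hat u=(\hat u_a,u_{-a})$ with $G_a(m,\hat u)=0$, and let $y'$ complete it. A rival's plans in $y$ and $y'$ begin with the same action. Each is optimal among plans with that first action, at $z$ and $z'$ respectively. Both of that rival's brackets in (6) are therefore nonpositive. For firm $a$, the first bracket is at most $G_a(m,u)$ and the second is at most $G_a(m,\hat u)=0$. $\square$

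## Appendix B: Proofs of the welfare theorems

Call a history *competitive* if the play after it maximizes expected surplus under $\mu$, and each $v_a$ equals the firm's expected profit under $\mu$ from that play. Histories at leaves are competitive.

Suppose all one-step extensions of a history $H$ at $n$ are competitive. Any action $u$ at $m\in n_+$ is then followed by a completion. Hence $\zeta=z(m,u)$ and $P_a=\Phi_a-G_a$, so
$$U_a(m,u;h)=g(m,z(m,u))-G_a(m,u).\tag{7}$$

**Lemma 3.** *At such a history, fix $u_{-a}(\cdot)$. Choose $\hat u(m)$ as in Lemma 2(ii), and put $\hat z_m=z(m,\hat u(m))$. Let $(h,u_a(\cdot))$ be credible, with open position $g$, exposure $L$, and curves $z_m=z(m,u(m))$.*

*(i) We have $\|z_m-\hat z_m\|\le L$ and $G_a(m,u(m))\le L^2$ for all $m\in n_+$.*

*(ii) We have $J_a\le\mathbb E_\mu[\Phi_a(m,z_m)]-R_a(g(m,z_m))$, with equality if $L=0$.*

*(iii) A full hedge together with $\hat u_a(\cdot)$ is credible and has value $\mathbb E_\mu[\Phi_a(m,\hat z_m)]$.*

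*Proof.* The action $u_a(m)$ is at least as good as $\hat u_a(m)$ in (7). With Lemma 2(ii), this gives
$$\|z_m-\hat z_m\|^2\le G_a(m,u(m))\le g(m,z_m)-g(m,\hat z_m)\le L\|z_m-\hat z_m\|,$$
which proves (i). By (2) and (7),
$$J_a=\mathbb E_\mu[\Phi_a-g]+\min_{\nu\in\mathcal D_a(n)}\mathbb E_\nu[g-G_a].$$
Dropping $G_a\ge0$ proves the inequality in (ii). If $L=0$, then $G_a=0$ by (i), so equality holds. Under a full hedge, (7) is a constant minus $G_a$, which proves (iii). $\square$

*Proof of Theorem 1.* We show by backward induction that every history is competitive. Suppose this holds for the extensions of $H$. Let $g_a$ be the prescribed open positions, $L_a$ their exposures, and $z_m$ the prescribed curves. All prescribed pairs are credible, so Lemmas 2(i) and 3(i) give
$$\|z_m-z^*(m)\|\le\Big(\sum_aL_a^2\Big)^{1/2}\le r.\tag{8}$$
These curves are therefore admissible in Definition 2.

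Firm $a$ does at least as well as it would with the pair in Lemma 3(iii). Thus
$$R_a(g_a(m,z_m))\le\mathbb E_\mu\big[\Phi_a(m,z_m)-\Phi_a(m,\hat z_m)\big]\le K_aL_a .\tag{9}$$
If $L_a>0$, the left side is at least $\kappa_aL_a>K_aL_a$, a contradiction. Hence $L_a=0$ for every firm.

Lemma 3(i) now gives $G_a=0$, so each $u(m)$ is efficient. Equations (7) and (9) give $R_a(U_a)=0$, and (2) gives $v_a(H)=\mathbb E_\mu[P_a]$. Thus $H$ is competitive. Together with Lemma 1, this proves (ii).

For (i), work along the path of play and let $V=v_0+\sum_{a\in\mathcal A}v_a$. Payments cancel, so
$$U_0(m)+\sum_{a\in\mathcal A}U_a(m)=w(m)+V(m).\tag{10}$$
The vector $\mu$ minimizes the expectation of each term on the left over $\mathcal D_0(n)$. For agent $0$ this is condition (b). For a firm it follows from $R_a(U_a)=0$ and Assumption 2. Since contract premiums also cancel,
$$V(n)=\mathbb E_\mu[w+V]=\min_{\nu\in\mathcal D_0(n)}\mathbb E_\nu[w+V].$$
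Hence $V=\theta$ and $\theta(0)=\sum_{l\ne0}\mu(l|0)w(l)$. For any other plan, (1) and part (ii) give
$$\theta'(0)\le\sum_{l\ne0}\mu(l|0)w'(l)\le\sum_{l\ne0}\mu(l|0)w(l)=\theta(0).\qquad\square$$

*Proof of Theorem 2.* Let $y^*$ solve SO. As $\mu$ varies, the vectors $\sigma(l)=\mu(l|0)$ form the compact convex set defined by
$$\sigma(0)=1,\qquad(\sigma(m))_{m\in n_+}\in\sigma(n)\mathcal D_0(n).$$
For any plan, telescoping gives
$$\sum_{l\ne0}\sigma(l)w(l)-\theta(0)=\sum_{n\notin\mathcal L}\sigma(n)\big(\mathbb E_\mu[w+\theta]-\theta(n)\big).\tag{11}$$
Each term on the right is nonnegative, and a suitable $\mu$ makes them all zero. Thus $\theta(0)=\min_\sigma\sum_{l\ne0}\sigma(l)w(l)$.

This sum is continuous, concave in the plan and linear in $\sigma$. The minimax theorem provides $\sigma$ such that $(y^*,\sigma)$ is a saddle point. Fix the corresponding $\mu$. Since $\sigma>0$, every action of $y^*$ is efficient, and (11) shows that $\mu$ attains the minimum in (1) for $y^*$ at every non-leaf node.

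After every history, prescribe full hedges and efficient actions, using the actions of $y^*$ on its path. By backward induction and Lemmas 2(i) and 3(iii), all histories are competitive. The prescribed pairs are credible and have values $\mathbb E_\mu[\Phi_a(m,z^*(m))]$.

Consider another credible pair for firm $a$, with exposure $L$. In Lemma 3 we may take $\hat u(m)$ to be the prescribed action. Then $\|z_m-z^*(m)\|\le L\le r$, and
$$J_a\le\mathbb E_\mu[\Phi_a(m,z^*(m))]+K_aL-R_a(g(m,z_m)).\tag{12}$$
The risk premium is nonnegative, and it is at least $\kappa_aL\ge K_aL$ when $L>0$. No deviation is profitable, so (a) holds.

For (b), suppose $V=\theta$ at the children of a node $n$ on the path. Each firm's $U_a$ is constant across those children. By (10), $U_0$ differs from $w+\theta$ by a constant. Thus $\mu$ minimizes $\mathbb E_\nu[U_0]$, and $V(n)=\theta(n)$. Induction completes the proof. $\square$

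*Proof of Theorem 3.* Use the same backward induction as for Theorem 1. After any profile of portfolios, Nash dispatch makes every firm's pair credible, so (8) holds with that profile's exposures.

Let $\ell=(\sum_aL_a^2)^{1/2}$ for the prescribed profile. If firm $a$ switches to a full hedge, the resulting curves $\tilde z_m$ are also within $\ell$ of $z^*(m)$. By the equality case of Lemma 3(ii), the switch is worth $\mathbb E_\mu[\Phi_a(m,\tilde z_m)]$. Hence (9) is replaced by
$$R_a(g_a(m,z_m))\le2K_a\ell .$$
If $\ell>0$, then $\kappa=\min_a\kappa_a$ is finite and $\kappa L_a\le2K_a\ell$ for all $a$. Squaring and summing gives $\kappa\le2K$, a contradiction. So $\ell=0$, all these risk premiums vanish, and the rest of the proof of Theorem 1 applies.

For the converse, follow the construction in Theorem 2, and select any pure Nash dispatch after other portfolio profiles. After a unilateral change, the rivals have zero exposure. Then (8) gives $\|z_m-z^*(m)\|\le L$, and (12) applies again. $\square$

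*Proof of Corollary 1.* We have $r\le K$, and
$$|R_a(Z)-R_a(Z')|\le2\max_m|Z(m)-Z'(m)|.$$
Admissible curves satisfy $|g(m,z_m)-g(m,z^*(m))|\le L(g)r$. Therefore $\kappa_a\ge\kappa_a^*-2K$. This exceeds $K\ge K_a$ if $\kappa_a^*>3K$, and exceeds $2K$ if $\kappa_a^*>4K$. $\square$

*Proof of Corollary 2.* Take $b_l=bF(l)$ and fix $(n,x)$. The sum $\sum_{l\in\mathcal S(m)}\mu(l|m)F(l)$ has one value $\Gamma$ at all children with the lower fuel price, and equals $(1+\delta)\Gamma$ at the others. By (3), $K_a\le k_aD$, where $D=(b(1+\delta)\Gamma)^{1/2}$.

Pair each low-price child $m$ with the high-price child $m'$ that has the same physical outcome. Their planning objectives differ by the factor $1+\delta$. Hence $z^*(m')=(1+\delta)z^*(m)$ and, because costs are zero,
$$\Phi_a(m',z^*(m'))-\Phi_a(m,z^*(m))=\delta\,\Phi_a(m,z^*(m))\ge\delta\eta k_ap_0\Gamma .$$

Every open position is $t\Phi_a$ with $|t|\le1$, and has exposure $|t|K_a\le K_a$. Moving probability $\lambda$ in the adverse direction shows that its risk premium at $z^*$ is at least $|t|\lambda\delta\eta k_ap_0\Gamma$. Thus $\kappa_a^*\ge\lambda\delta\eta p_0\Gamma/D$, while $K\le D(\sum_ak_a^2)^{1/2}$. Condition (4) gives $3K<\kappa_a^*$, and Corollary 1 applies. $\square$

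## Appendix C: Proofs for completed markets

*Proof of Theorem 4.* By (2), every pair has $J_a\le\mathbb E_\mu[P_a]$. Suppose $u_a(m)$ maximizes $P_a(m,\cdot,u_{-a}(m))$ at every child. Let $h(m)$ be this maximum value, which defines an Arrow-Debreu portfolio. The pair is credible and gives $U_a=0$. It therefore attains $\mathbb E_\mu[\max P_a]$, the largest possible value of $J_a$.

Applying this construction backwards to a subgame-perfect Cournot equilibrium proves (i). Condition (b) is automatic when the sets $\mathcal D_0(n)$ are singletons.

At leaves, $P_a$ is continuous, so the maximizers exist and the construction is an available deviation. Equilibrium then requires $\mathbb E_\mu[P_a]\ge\mathbb E_\mu[\max P_a]$. Since $\mu>0$, this proves (ii). $\square$

*Proof of Theorem 5.* (i) Take $b_l=1$. Attainable curves at a node differ only in the spot price, and future competitive profits are the same at both children. Hence $\Phi_a=\pi/A+\text{constant}$ on attainable curves. Selling $1/A$ forward is a full hedge, and $K_a=1/A$.

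Attainable spot prices lie in $[0,\frac12]$ at low demand and in $[\frac32,\frac52]$ at high demand. Since $R_a(Z)=\frac14|Z_{\rm high}-Z_{\rm low}|$, we have $\kappa_a\ge\frac14>K_a$. Theorems 1 and 2 apply.

(ii) By Theorem 4(i), it suffices to construct a subgame-perfect Cournot equilibrium. We use the method of Benoît and Krishna (1985).

Production at capacity by all firms is a static equilibrium under both demands. At high demand, marginal revenue is positive up to capacity. At low demand, the rivals alone drive the price to zero. This play is used from any deviation onwards.

Define
$$p_0=\frac1{2A+2},\qquad S_j=\sum_{i<j}p_i,\qquad p_j=\min\Big\{\frac14,\max\Big\{p_0,\frac{S_j}6\Big\}\Big\}.$$
Before any deviation, firms produce at capacity when demand is high. When demand is low and $j$ stages follow, each produces $(\frac12-p_j)/A$ and earns at least $p_j/(4A)$.

Only deviations at low demand need checking. Marginal revenue at the prescribed output is $p_j-(\frac12-p_j)/A\ge0$, so reducing output does not pay. If $p_j=p_0$, marginal revenue is zero and the prescribed output is a static best response.

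Otherwise $p_j\le S_j/6$. Expanding output earns at most $p_j/A$, so the gain is at most $3p_j/(4A)\le S_j/(8A)$. The expected future loss is at least $\sum_{i<j}\frac12\,p_i/(4A)=S_j/(8A)$. The profile is therefore subgame perfect.

We have $S_1=p_0$, and $S_{j+1}\ge\frac76S_j$ as long as $S_j<\frac32$. Since $\ln\frac76>\frac17$, it follows that $p_j=\frac14$ for $j\ge1+7\ln(3A+3)$. A monopolist would also produce $\frac14$ at low demand and $1$ at high demand. At low demand, surplus falls from $\frac18$ to $\frac3{32}$. $\square$

*Proof of Theorem 6.* We use the envelope method of screening theory (Mirrlees 1971). Fix a firm, write $s=s_a$ and $\gamma=(1+s)^2/s$, and let its rivals produce their competitive outputs. Choosing the price $p$ means selling $(1+s)\xi-p$. The operating profit is then
$$P(p,\xi)=\tfrac s2p^2-\tfrac\gamma2(p-\xi)^2 .$$
The full hedge $h=sp^2/2$ makes $p=\xi$ credible and has value $J^*=\mathbb E[s\xi^2/2]$. By (2), no pair with this dispatch has a higher value. We must show that every credible pair has $J_a\le J^*$ if and only if $f_a\in\mathcal D_a$.

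For a credible pair, let $U(\xi)=\max_p[P(p,\xi)-h(p)]$, attained at $p(\xi)$. The function $U(\xi)+\gamma\xi^2/2$ is a finite supremum of affine functions. Hence $U$ is locally Lipschitz, and $U'=\gamma(p(\xi)-\xi)$ almost everywhere. Substitution in (2) gives
$$J_a-J^*=\frac s\gamma\,\mathbb E[\xi U']-\frac{\gamma-s}{2\gamma^2}\,\mathbb E[(U')^2]-R_a(U).$$

The integrability assumptions and $M<\infty$ make the derivative of $\xi fU$ integrable. Thus $\xi fU$ has limits at $0$ and $\infty$. Both are zero, because $fU$ is integrable. Integrating by parts, and noting that $s/\gamma=s^2/(1+s)^2$, we obtain
$$J_a-J^*=\inf_{\nu\in\mathcal D_a}\int U\nu-\int Uf_a-\frac{\gamma-s}{2\gamma^2}\,\mathbb E[(U')^2].\tag{13}$$
Since $\gamma>s$, this is nonpositive if $f_a\in\mathcal D_a$.

Suppose instead that $f_a\notin\mathcal D_a$. The set $\mathcal D_a$ is closed, convex and dominated by an integrable function, so it is weakly compact in $L^1$. It is therefore compact in the coarser Hausdorff topology induced by $C_c^\infty(0,\infty)$. Strict separation in that topology gives $\psi\in C_c^\infty(0,\infty)$ with
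$$\inf_{\nu\in\mathcal D_a}\int\psi\nu>\int\psi f_a .$$
Extend $\psi$ by zero to $\mathbb R$. For $t>0$ with $t\sup|\psi''|<\gamma$, set
$$h(p)=\max_{\xi\in\mathbb R}\,[P(p,\xi)-t\psi(\xi)],\qquad p(\xi)=\xi+t\psi'(\xi)/\gamma .$$
The maximand is strictly concave in $\xi$, and at $p=p(\xi_0)$ it is stationary at $\xi_0$. Hence $P(p,\xi)-h(p)\le t\psi(\xi)$ for all $p$, with equality at $p(\xi)$. This pair is credible and has $U=t\psi$. By (13), $J_a>J^*$ for sufficiently small $t$. $\square$
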